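# A one-bit threshold for syntactically homogeneous first-order grammars

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Fulop proposed *syntactic homogeneity* as a constraint on possible human languages. We measure its cost in generative capacity for grammars based on the nonassociative Lambek calculus NL. If an ε-free context-free language has factor entropy below one bit per word, then it has a homogeneous first-order grammar once a fixed string is prefixed to its sentences. The threshold is sharp: we construct a linear language over two words, of entropy exactly one bit, for which no prefix suffices. We also characterize the string languages of homogeneous NL grammars of arbitrary order, and show that the unprefixed example is not among them. The same methods give an optimal normal form. For $k\ge2$, every ε-free context-free language over $k$ letters has a Chomsky normal form grammar with at most $k+1$ binary rules per nonterminal, and $k$ rules do not always suffice.

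## 1.1 Introduction

Fulop (2003) calls a language of term-labeled trees *syntactically homogeneous* when equivalently positioned phrases can always be exchanged. He offers this property, together with finite illustratability, as a tight description of possible human languages, and presents a procedure for discovering lexicons that satisfy it. The procedure is developed further in Fulop (2010). The class is said to cut across the Chomsky hierarchy, but the 2003 paper does not determine which string languages it contains. The question matters because a failure of homogeneity can sometimes be repaired by reanalyzing the same sentences. We ask how far such repairs can go in Fulop's base logic NL.

We begin with first-order lexicons, whose meanings are composed by application alone. A node then offers one binary choice, namely which daughter is the functor. We prove that this choice can carry the whole of a context-free grammar, provided that the language has entropy below one bit per word and a fixed prefix is added. The length of the prefix is bounded in terms of the number of factors of each length, however complicated the grammar may be. Our main lower bound shows that the result fails at exactly one bit, for a linear language over two words.

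Higher-order types behave differently. We characterize the string languages of all homogeneous NL grammars, and find that type raising makes a one-word prefix sufficient for every ε-free context-free language. Without a prefix, the two-word example remains out of reach at every order.

Several ideas come from earlier work. First-order homogeneity is a case of the path closure that characterizes deterministic top-down tree languages (Virágh, 1980; Löding and Thomas, 2024). Any context-free grammar has top-down deterministic trees if nodes may be labeled with rule names; the difficulty here is that only two labels are available. Our construction adapts the idea of state splitting from finite-state coding (Adler et al., 1983), using categories related to the left-corner categories of Rosenkrantz and Lewis (1970). In a similar spirit, Crespi Reghizzi and San Pietro (2018) make the alphabet of the Chomsky–Schützenberger theorem independent of the grammar. Vishnikin and Okhotin (2025) show that another restrictive class, the categorial grammars with one type per word, generates a homomorphic encoding of every context-free language. We know of no earlier entropy threshold for homogeneity, nor of the optimal bound $k+1$.

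## 1.2 Term-labeled trees and addresses

Types are built from atoms with $/$ and $\backslash$. A *grammar* assigns finitely many types to each word of a finite vocabulary $V$. We use the β-normal terms, which are those of Cut-free proofs in product-free NL (Lambek, 1961). They are paired with trees as follows.

1. If the word $a$ has lexical type $A$, then $\mathbf a:a$ has type $A$. If $x$ is a variable of type $A$, so does $x:x$.
2. Let $N:\Delta$ have type $B$, and let $M$ be a term that is not an abstraction and shares no variables with $N$. If $M:\Gamma$ has type $A/B$, the *forward application* $M(N):[\Gamma\ \Delta]$ has type $A$. If it has type $B\backslash A$, the *backward application* $M(N):[\Delta\ \Gamma]$ has type $A$.
3. If $M:[\Gamma\ x]$ has type $A$ and $x$ has type $B$, then $\lambda x.M:\Gamma$ has type $A/B$. With $[x\ \Gamma]$ instead, it has type $B\backslash A$.

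A *form* is such a pair without free variables, and a *sentence* is a form of the atomic type $s$. Types are not displayed in forms. The *string language* of a grammar is the set of yields of its sentences.

A term that is not an abstraction consists of a word or free variable, its *head*, applied to zero or more arguments. Its type has the same *target* as the type of its head, the target being the atom left when all arguments are removed. A grammar is *first-order* if all arguments in its lexical types are atomic. Its sentences then contain no abstractions.

Each occurrence of a constant is understood to be linked to the word occurrence that introduced it. Every closed subterm of a sentence thus corresponds to a subtree, and the two together make a *focus*. The *address* of a focus is the pair of paths leading to it. The path in the term has steps "function," "argument" and "body," and the path in the tree has steps "left" and "right."

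Fulop's usages are shape-equivalent exactly when their foci have the same address. His condition therefore reads as follows: whenever two sentences have foci at the same address, replacing the form in the first by the form in the second gives a sentence. We call a grammar *homogeneous* if its sentences satisfy this condition.

String languages are assumed not to contain the empty string ε, except for the auxiliary quotients and frames of Section 1.4. We write $X^\circ=X\setminus\{\varepsilon\}$ and $v^{-1}X=\{w:vw\in X\}$. A *factor* of $L$ is a contiguous substring of a member of $L$. If $f(n)$ counts the factors of length $n$, the *(factor) entropy* of $L$ is
$$h(L)=\limsup_{n\to\infty}\tfrac1n\log_2(1+f(n)).$$

A language has *degree at most $r$* if it has a Chomsky normal form grammar with at most $r$ binary rules for each nonterminal. Lexical rules $X\to a$ are not counted. Equivalently, the language belongs to a finite family in which every member is the union of a subset of the vocabulary and at most $r$ products of two members. Indeed, such equations determine ε-free languages uniquely, by induction on string length.

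## 1.3 Homogeneity and language equations

Let $Y_\alpha$ be the set of yields of forms occurring at address $\alpha$ in sentences of a given grammar. Write $\alpha1,\alpha2$ for the addresses of the left and right daughters of a forward application at $\alpha$, and $\alpha3,\alpha4$ for those of a backward application. The functors are at $\alpha1$ and $\alpha4$.

**1 LEMMA** *Suppose the grammar is homogeneous, $\alpha$ has no "body" step, and no form at $\alpha$ is an abstraction. Then for some $W\subseteq V$,*
$$Y_\alpha=W\cup Y_{\alpha1}Y_{\alpha2}\cup Y_{\alpha3}Y_{\alpha4}.\tag{1.1}$$
*The string language of a homogeneous first-order grammar has degree at most 2.*

*Proof.* A form at $\alpha$ is a word or an application, which gives one inclusion. Conversely, let $\varphi$ occur at $\alpha1$ in one sentence and $\psi$ at $\alpha2$ in another. Since $\alpha$ has no "body" step, the second sentence has a forward application at $\alpha$. Homogeneity lets us replace its functor by $\varphi$. Backward applications are symmetric.

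In a first-order grammar, (1.1) holds at every address that occurs. Moreover, $Y_\alpha$ consists of the yields of all abstraction-free forms of certain types, namely the types used at $\alpha$ in derivations of sentences. These are subtypes of lexical types, so only finitely many different languages $Y_\alpha$ arise. □

For the converse, define a *directed system* to be a finite set of nonterminals with the following rules. Each $X$ has any number of lexical rules, at most one *forward* rule $X\to Y\,(Z_0|\cdots|Z_q)$, and at most one *backward* rule $X\to(Z_0|\cdots|Z_q)\,Y$. A list denotes a union, and $Y$ is called the *functor* of the rule. We require that passing repeatedly from a nonterminal to a functor of one of its rules never leads to a cycle.

**2 LEMMA** *The language of a nonterminal $S$ in a directed system has a homogeneous grammar. If every list has one member, the grammar can be chosen first-order.*

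*Proof.* Take distinct atoms $p_X$ for the nonterminals, with $p_S=s$, and one further atom $o$. Put ${\uparrow}B=o/(B\backslash o)$. Let the sets $I(X)$ be least such that $p_X\in I(X)$ and, for every $A\in I(X)$ and every list index $i$:

- the forward rule of $X$ puts $A/({\uparrow}^ip_{Z_i})$ in $I(Y)$;
- the backward rule of $X$ puts $({\uparrow}^ip_{Z_i})\backslash A$ in $I(Y)$.

These sets are finite because there are no functor cycles. Give the word $a$ all types in $I(X)$ whenever $X\to a$ is a rule. If all lists have one member, this lexicon is first-order.

For a form $\varphi=M:\Gamma$, put ${\uparrow}\varphi=\lambda x.x(M):\Gamma$. No lexical type has target $o$. A form of type ${\uparrow}B$ must therefore be an abstraction whose body is headed by the bound variable. Hence the forms of type ${\uparrow}B$ are exactly the ${\uparrow}\varphi$ with $\varphi$ of type $B$.

Now define sets of forms by simultaneous induction. For each list put
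$$\Psi_j=\Phi(Z_j)\cup{\uparrow}\Psi_{j+1}\quad(0\le j\le q),\qquad\Psi_{q+1}=\emptyset.$$
Let $\Phi(X)$ consist of the words $a$ with $X\to a$ and, for each binary rule of $X$, the applications of a member of $\Phi(Y)$ to a member of $\Psi_0$ in the direction of that rule. The yields of $\Phi(X)$ form the language of $X$.

The lexical types of $a$ with target $p_X$ are exactly those read off functor chains from $X$ to a nonterminal that rewrites to $a$, with one list member chosen at each step. Their arguments are the types ${\uparrow}^ip_{Z_i}$ of the chosen members. Unfolding $\Phi(X)$ along the same chains shows, by induction on the number of words, that $\Phi(X)$ is the set of forms of type $p_X$.

Finally, the definition of $\Phi(S)$ assigns one of the sets $\Phi(X)$ or $\Psi_j$ to each focus of a sentence, and any member of that set may be substituted there. The address alone determines the set. A "body" step and the following "argument" step lead from $\Psi_j$ to $\Psi_{j+1}$ without moving in the tree. Any other term step, together with the next tree step, identifies a direction and a daughter. It thus identifies the unique rule of $X$ (or of $Z_j$) being used, and the next set. The grammar is therefore homogeneous. □

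Let $\mathcal H$ be the least class of languages that contains $\emptyset$ and contains
$$W\cup F_1A_1\cup A_2F_2\tag{1.2}$$
whenever $W\subseteq V$, $F_1,F_2\in\mathcal H$, and $A_1,A_2$ are context-free.

**3 PROPOSITION** *The string languages of homogeneous NL grammars are exactly the members of $\mathcal H$. In particular, $aL$ has such a grammar for every word $a$ and every context-free $L$.*

*Proof.* The string language of a product-free NL grammar is context-free (Buszkowski, 1986). So is the set $L(B)$ of yields of forms of any type $B$. To see this, add a word $\#$ of type $s'/B$ with $s'$ new; the strings of type $s'$ in $\#V^+$ are exactly $\#L(B)$.

Given a homogeneous grammar, consider the addresses $\alpha$ whose term path has only "function" steps. Lemma 1 applies to them. The argument languages $Y_{\alpha2}$ and $Y_{\alpha3}$ are finite unions of languages $L(B)$, so (1.1) has the shape (1.2). Also, $Y_\alpha$ is empty once the path is longer than the number of arguments of every lexical type. Downward induction puts the language at the root in $\mathcal H$.

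Conversely, every context-free language is a finite union of languages of nonterminals in a directed system. Take a Greibach normal form grammar without useless symbols. For each production $\rho:C\to aB_1\cdots B_n$, introduce nonterminals $\rho_0,\dots,\rho_n$. Let the list for a symbol $B$ consist of the last nonterminals introduced for its productions. Use the rule $\rho_0\to a$ and the forward rules $\rho_i\to\rho_{i-1}(\text{list for }B_i)$. There are no functor cycles, and the list for the start symbol generates the language.

Given directed systems for $F_1$ and $F_2$, one new nonterminal with a forward and a backward rule now realizes (1.2), empty products being omitted. Lemma 2 completes the proof. □

## 1.4 Constructing homogeneous first-order lexicons

Proposition 3 uses type raising to record the choice of a production in the address. A first-order grammar has to spread that information over many nodes.

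**4 PROPOSITION** *Let $L$ be context-free, let $r\ge2$ be an integer, and suppose $h(L)<\log_2r$. Put*
$$\mu=1+\Big\lceil\sum_{j\ge1}f(j)\,r^{1-j}\Big\rceil,$$
*and let $\sigma$ be any string with $r^{|\sigma|}\ge\mu$. Then $\sigma L$ and $L\sigma$ have degree at most $r$. If $r=2$, they have homogeneous first-order grammars.*

The main point is that, after a block of $m$ words is read, the remaining possibilities can be organized into only polynomially many alternatives.

Assume $L\ne\emptyset$. Fix a Chomsky normal form grammar for $\#L$, where $\#$ is new, with start symbol $S$, no useless symbols, and $g$ binary rules. For $m\ge2$, a *frame* is a language
$$[A,u,B]=\{w\in V^*:A\Rightarrow^*uBw\},$$
where $A$ is a nonterminal, $B$ is a nonterminal or terminal, and $u$ is a terminal string of length at most $m$. There are finitely many frames, their members are factors of $L$, and $L=[S,\varepsilon,\#]$.

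**5 LEMMA** *If $X$ is a frame and $v\in V^m$, then $(v^{-1}X)^\circ$ is a union of at most $3gm(m+1)$ languages of the form $Y^\circ$ or $Y^\circ Z^\circ$, where $Y$ and $Z$ are frames.*

*Proof.* Write $X=[A,u,B]$ and $v=v'a$ with $a\in V$. We claim that
$$v^{-1}[A,u,B]=\bigcup\,[F,v_2,a]\,[A,u_1,D],\tag{1.3}$$
where the union ranges over rules $D\to EF$ and factorizations $u=u_1u_2$, $v'=v_1v_2$ such that $E\Rightarrow^*u_2Bv_1$.

In a derivation tree for $A\Rightarrow^*uBv'aw$, take the lowest common ancestor of the displayed leaves $B$ and $a$, and let $D\to EF$ be its rule. The tree splits into derivations
$$A\Rightarrow^*u_1Dw_2,\qquad E\Rightarrow^*u_2Bv_1,\qquad F\Rightarrow^*v_2aw_1,$$
with $w=w_1w_2$. Conversely, three such derivations can be assembled. This proves (1.3).

The union has at most $gm(m+1)$ terms. Each $(YZ)^\circ$ is a union of some of $Y^\circ Z^\circ$, $Y^\circ$ and $Z^\circ$. □

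*Proof of Proposition 4.* Put $Q=3gm(m+1)\mu^2$. Since $f(m)r^{-m}$ decreases exponentially, $\mu$ is finite and we can choose $m\ge 2$ with $f(m)Qr^{1-m}\le1$.

For every frame $X$ and every factor $v$ of $L$ with $|v|\le m$, we construct a set $\mathcal N(X,v)$ of new nonterminals. Together they will generate $(v^{-1}X)^\circ$.

1. For each word $a$, create $\hat a$ with the rule $\hat a\to a$. For each frame $X$, create $X_1,\dots,X_\mu$. For all frames $Y,Z$ and all $i,j$, create $\langle Y_iZ_j\rangle$ with the single rule $\langle Y_iZ_j\rangle\to Y_iZ_j$.
2. For $|v|=m$, apply Lemma 5. For each term $Y^\circ$, put all the $Y_i$ in $\mathcal N(X,v)$. For each term $Y^\circ Z^\circ$, put in all the $\langle Y_iZ_j\rangle$. The set has at most $Q$ members.
3. For $|v|=m-1,\dots,1$, list the right-hand sides $\hat aU$ such that $va$ is a factor and $U\in\mathcal N(X,va)$. Divide them into as few groups of at most $r$ as possible, using one empty group if there are none. Create one nonterminal per group, with those right-hand sides. These nonterminals form $\mathcal N(X,v)$.
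4. For $v=\varepsilon$, form the same list and distribute it among $X_1,\dots,X_\mu$, giving at most *one* right-hand side to each. These nonterminals form $\mathcal N(X,\varepsilon)$.
5. For $|v|<m$, give every member of $\mathcal N(X,v)$ a lexical rule for each word $a$ with $va\in X$.

To see that step 4 is possible, let $s_j=\sum_{|v|=j}|\mathcal N(X,v)|$. We have $s_m\le f(m)Q$ and $s_j\le f(j)+s_{j+1}/r$ for $1\le j<m$. The list in step 4 therefore has length
$$s_1\le\sum_{j=1}^{m-1}f(j)r^{1-j}+f(m)Qr^{1-m}\le\mu.$$

We next show that a nonempty string $w$ is generated by a member of $\mathcal N(X,v)$ exactly when $vw\in X$. Use induction on $|w|$, treating $|v|<m$ first. If $|w|=1$, the claim is step 5. If $w=aw'$ with $w'\ne\varepsilon$ and $va$ is a factor, it follows from the claim for $va$ and $w'$. If $va$ is not a factor, both sides are false. The case $|v|=m$ then follows from Lemma 5 and the case $v=\varepsilon$, which is by now known for all lengths up to $|w|$.

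Thus $L$ is the union of the languages of $\mu$ nonterminals. Group these $r$ at a time, and for each group create a nonterminal with right-hand sides $\hat aU$, where $U$ ranges over the group. The new nonterminals together generate $aL$. After $|\sigma|$ such rounds, one nonterminal generates $\sigma L$. Using $U\hat a$ instead gives $L\sigma$.

If $r=2$, declare the first binary rule of each nonterminal forward and the second backward. The functor of $X_i$, if it has one, is then some $\hat a$, and the functor of $\langle Y_iZ_j\rangle$ is $Y_i$. A functor from step 3 is some $\hat a$ or belongs to $\mathcal N(X,va)$. A functor from the final rounds is some $\hat a$ or was created earlier. Every functor chain therefore terminates, and Lemma 2 applies. □

**6 EXAMPLE** A language over two words that avoids some factor has entropy below one bit. If it avoids $11$, the numbers $f(j)$ are at most $2,3,5,8,\dots$, so that $\sum_j f(j)2^{1-j}\le10$. A four-word prefix thus suffices for *every* context-free language over $\{0,1\}$ that avoids $11$.

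Some prefix is needed in Proposition 4 even for finite languages. The language $\{aa,bb,cc\}$ has degree 3, since a product of ε-free languages contained in it has at most one member.

With one rule more than the number of words, the prefix can be eliminated.

**7 COROLLARY** *Every ε-free context-free language over $k$ words has degree at most $k+1$.*

*Proof.* With $r=k+1$ and $f(j)\le k^j$ we get $\mu\le k^2+k+1\le r^2$. Hence $Y\sigma$ has degree at most $k+1$ for every context-free $Y$ over these words and every $\sigma$ of length 2.

We use induction on the number of strings of length 4 that are suffixes of members of the given language $X$. If there are none, all members have length at most 3. Repeated use of $X=(X\cap V)\cup\bigcup_a\{a\}(a^{-1}X)^\circ$ then gives degree at most $k$.

Otherwise choose such a suffix $b_1b_2b_3b_4$. The members of $X$ ending in it form a language $Yb_2b_3b_4$, where $Y$ is context-free and ε-free. Let $X'$ be the rest of $X$, which is also context-free. Then
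$$X=(X\cap V)\ \cup\ (Yb_2b_3)\{b_4\}\ \cup\ \bigcup_{a\in V}\{a\}(a^{-1}X')^\circ.$$
There are $k+1$ products. The language $Yb_2b_3$ has degree at most $k+1$ by the first paragraph. So does each $(a^{-1}X')^\circ$, because it has fewer suffixes of length 4 than $X$. □

## 1.5 A language without homogeneous lexicons

Let $k\ge2$ and $\Sigma=\{0,\dots,k-1\}$. Put $z_n=1\,0^n\,1\,0^{2n}\,1$, and call its middle $1$ the *pivot*. Define
$$L_k=\{xz_ny:\ n\ge1,\ x,y\in\Sigma^*,\ |x|=|y|,\ \text{the digit sum of }xz_ny\text{ is }0\bmod k\}.\tag{1.4}$$
This language is linear, being the intersection of a linear language with a regular one. Every string over $\Sigma$ is a factor, so $h(L_k)=\log_2k$.

**8 PROPOSITION** *For every $k\ge 2$ and every string $\sigma$, over any vocabulary, $\sigma L_k$ has degree greater than $k$.*

The idea is that generating $x$ and $y$ uses up all $k$ choices per word, leaving none with which to begin $z_n$.

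Fix $\sigma$, and put $c=|\sigma|$ and $K=\sigma L_k$. Call position $c+\lfloor(|w|-c)/2\rfloor+1$ the *center* of $w\in K$. If $w=\sigma xz_ny$ with $|x|=|y|$, the center lies in the displayed run $0^{2n}$. This run is therefore determined by $w$, and we call it the *long run*.

**9 LEMMA** *For each $b$, the following hold for all sufficiently large $n$.*

*(i) Let $w=\sigma xz_ny\in K$ with $|x|=|y|\le b$. Cut $w$ in two, and replace the piece without the pivot by a string of length at most $b$. If the result is in $K$, it has the same length as $w$.*

*(ii) Suppose $u\,1\,0^i\,1\,0^j\,1\,y\in K$, where $|u|,|y|\le b$, $n-b\le i\le n$ and $2n-b\le j\le2n$. Then $|u|=c+|y|$ and $j=2i$.*

*Proof.* Constants in $O(1)$ depend only on $b$ and $c$. In (ii), the run $0^j$ has $n+O(1)$ symbols before it and $O(1)$ after it. It contains the center and so is the long run, which gives both equalities.

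In (i), suppose first that the left piece is replaced. The run $0^{2n}$ then has at most $n+O(1)$ symbols before it and $O(1)$ after it, so it is still the long run. Thus $n$ and $y$ are unchanged, and they determine the length.

If the right piece is replaced, the result is $\sigma x\,1\,0^n\,1\,0^jv$ with $j\ge0$ and $|v|=O(1)$. Its center is a zero at distance at least $n/2-O(1)$ from both ends, so it lies in $0^n$ or in $0^j$. If $0^n$ were the long run, $\sigma x$ would end in $1\,0^{n/2}$, which is too long. The long run therefore begins just after the pivot. Thus $n$ and $x$ are unchanged, and again they determine the length. □

Call a nonempty language *uniform* if all its strings have the same length. Suppose $Z$ is uniform of length $t\ge1$, and $uZu'\subseteq K$ for some $u,u'$. The positions of $Z$ falling within $\sigma$ are fixed, and the remaining digits have a fixed sum modulo $k$. Hence
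$$|Z|\le k^{t-1}.\tag{1.5}$$

*Proof of Proposition 8.* Suppose $K$ has a Chomsky normal form grammar with at most $k$ binary rules per nonterminal. Let it have start symbol $S$ and $\nu$ nonterminals, all useful. For each nonuniform nonterminal, choose two *witness* strings of different lengths. Let $T$ bound the lengths of the witnesses and of all strings of uniform nonterminals.

A *step* from $X$ consists of a rule $X\to ZY$ or $X\to YZ$, with $Z$ uniform and $Y$ nonuniform, together with a string of $Z$. It emits that string on the corresponding side and moves to $Y$. Its *weight* is $k^{-t}$, where $t$ is the length emitted. By (1.5), each rule contributes weight at most $1/k$. The steps from $X$ therefore have total weight at most 1.

A *path* is a finite sequence of consecutive steps starting at $S$. If it emits $\ell$ symbols on the left and $r$ on the right, its weight is $k^{-\ell-r}$ and its *drift* is $\ell-r$. It is *balanced* if the drift is the same at any two visits to the same nonterminal. It is *critical* if it is unbalanced but all its proper initial segments are balanced. No critical path extends another, so, as in Kraft's inequality,
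$$\sum_{\pi\text{ critical}}\operatorname{weight}(\pi)\le1.\tag{1.6}$$
Along a balanced path the drift starts at 0, takes at most $\nu$ values, and changes by at most $T$ per step. Hence $|\ell-r|\le\nu T$ throughout any balanced or critical path.

Put $E=c+(2\nu+1)T$. Fix $d\ge1$ and $x,y\in\Sigma^d$ satisfying the sum condition of (1.4), which does not depend on $n$. We shall associate a critical path with $(x,y)$. Put $J=2(d+E)$, and take $n>(J+1)T$ large enough for Lemma 9 with $b=c+d+JT$. In a derivation tree for $\sigma xz_ny$, follow the branch from the root toward the pivot.

The first $J$ edges of this branch are steps. For suppose the first $j<J$ are, and let $Z$ label the sibling of the next node on the branch. The yield of $Z$, together with what has already been emitted on its side, is an end piece without the pivot. If $Z$ were nonuniform, substituting either witness would replace this piece by a string of length at most $JT$. By Lemma 9(i) the two witnesses would have equal lengths, a contradiction. So $Z$ is uniform. The next node on the branch then spans more than $T$ symbols, so its label is nonuniform.

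Now consider two visits to the same nonterminal within these $J$ steps. Suppose $\alpha$ symbols are emitted on the left between them and $\beta$ on the right, so that $\alpha+\beta>0$. Removing the intervening part of the derivation leaves a string of $K$. Lemma 9(ii) gives two conclusions.

- (a) If $\ell,r\le d$ at the later visit, the removed symbols belong to $\sigma x$ and $y$. Hence $\alpha=\beta$.
- (b) If $\ell,r\ge c+d+1$ at the earlier visit, they belong to $0^n$ and $0^{2n}$. Hence $\beta=2\alpha$, and in particular $\alpha\ne\beta$.

Take a balanced initial segment. Up to and including the first moment at which $\ell,r\ge c+d+1$, we have $\min(\ell,r)\le c+d+T$, and so $\max(\ell,r)\le c+d+(\nu+1)T$. From that moment on no nonterminal can repeat, by (b), so at most $\nu-1$ further steps follow. Every balanced initial segment thus has $\max(\ell,r)\le d+E-T$, and hence fewer than $J$ steps.

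Some initial segment $\pi(x,y)$ is therefore critical. At its end $\max(\ell,r)\le d+E$, while $\max(\ell,r)>d$ by (a). The bound on drift gives
$$d-\nu T<\ell,r\le d+E.$$

It follows that $\pi(x,y)$ has weight at least $k^{-2d-2E}$. It also follows that a given critical path is associated with at most $(2E+1)k^{2E}$ pairs. Indeed, the path leaves at most $2E+1$ possibilities for $d$. For each of these, its emitted strings determine all but at most $E$ symbols of $x$, and likewise of $y$.

There are $k^{2d-1}$ admissible pairs for each $d$. Consequently
$$\sum_{\pi\text{ critical}}\operatorname{weight}(\pi)\ \ge\ \sum_{d\ge1}\frac{k^{2d-1}\,k^{-2d-2E}}{(2E+1)k^{2E}}=\infty,$$
which contradicts (1.6). □

**10 COROLLARY** *No language $\sigma L_2$ has a homogeneous first-order grammar, although $h(L_2)=1$. The strict entropy inequality in Proposition 4 cannot be weakened to $h(L)\le\log_2 r$ for any $r\ge2$. For $k\ge2$, the largest degree of an ε-free context-free language over $k$ words is exactly $k+1$.*

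This follows from Proposition 8, Lemma 1 and Corollary 7. It remains to show that, in the absence of a prefix, higher-order types do not help.

**11 PROPOSITION** *$L_2$ has no homogeneous NL grammar of any order.*

*Proof.* Call a language $F$ *full* if there are strings $u,u'$ and a number $e$ with the following two properties. First, $uFu'\subseteq L_2$. Second, $xz_ny\in F$ for all sufficiently large $n$ whenever $|x|,|y|\ge e$, $|ux|=|yu'|$, and $uxz_1yu'$ has even digit sum. Call such pairs $(x,y)$ of binary strings *admissible*.

The language $L_2$ is full and $\emptyset$ is not. By Proposition 3, it suffices to show that if $F=W\cup F_1A_1\cup A_2F_2$ is full, then so is $F_1$ or $F_2$.

Write the two products as $P_1Q_1$ and $P_2Q_2$. Call a nonempty product *left* if $P_i$ is uniform and $Q_i$ is not, and *right* if $Q_i$ is uniform and $P_i$ is not. Let $T$ bound the lengths of the uniform languages among the four, and increase $e$ so that $e>T$.

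Define a condition $\mathcal E_i$ on $(x,y)$ as follows. For a left product, it says that $x$ has a prefix in $P_i$. For a right product, it says that $y$ has a suffix in $Q_i$. Otherwise it is false.

Fix an admissible pair. For all sufficiently large $n$,
$$xz_ny\in P_iQ_i\quad\text{implies}\quad\mathcal E_i.\tag{1.7}$$
To see this, apply Lemma 9(i), with $\sigma=\varepsilon$, to $uxz_nyu'$. The language supplying the piece without the pivot must be uniform, since otherwise we could substitute two fixed members of different lengths. The other piece is then longer than $T$, so its language is nonuniform. This proves (1.7).

Regard $\mathcal E_1$ and $\mathcal E_2$ as events on the first $T$ symbols of $x$ and the last $T$ symbols of $y$, chosen uniformly at random. Every choice extends to an admissible pair, because a further symbol can adjust the parity. By fullness and (1.7), the two events cover the whole space. By (1.5), each has probability at most $1/2$. They are therefore disjoint, and each has probability exactly $1/2$. A left event and a right event would be independent, and so would intersect. Hence both products are left, or both are right.

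Suppose both are left, so that $A_2$ is uniform, and choose $v\in A_2$. Then $uvF_2u'\subseteq L_2$. Any admissible pair $(vx,y)$ satisfies $\mathcal E_2$ and so fails $\mathcal E_1$. By (1.7), $vxz_ny\in A_2F_2$ for all large $n$. Since $A_2$ is uniform, $xz_ny\in F_2$. Thus $F_2$ is full. If both products are right, the symmetric argument shows that $F_1$ is full. □

The negative results apply in particular to languages that are also finitely illustratable. No discovery procedure whose outputs are homogeneous NL grammars can find a grammar for $L_2$, whatever trees and terms it is given. The positive results establish homogeneity only, and we have not treated logics with structural rules. Nor does high entropy by itself exclude a language: $V^+$ has a homogeneous first-order grammar for every vocabulary.

These results suggest caution in taking homogeneity as a mark of human language. Suppose each word of a context-free language over $k$ words is spelled as a fixed string of at least $b>\log_2k$ morphemes. The resulting language has $O(k^{n/b})$ factors of length $n$, so Proposition 4 gives it a homogeneous first-order grammar after a fixed prefix. Whether the sentences of a language admit a homogeneous analysis can thus depend on how finely they are segmented and on how their beginnings are marked.
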